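# How Often Do the Wilcoxon and CUSUM Estimators of a Change-Point Agree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic probability that the Wilcoxon-type and the CUSUM-type estimator, computed from the same short-range dependent sample, return the same change-point. For a small change of magnitude $\Delta_n$ it is a constant multiple of $\Delta_n^{2\gamma}$. Without a change it is a constant multiple of $n^{-\gamma}$. The exponent $\gamma$ is an explicit function of the long-run correlation between the observations and their ranks, and equals $0.073\ldots$ for independent normal data. Hence agreement is only weak evidence for a change. It also does not improve the order of the estimation error. We treat every fixed difference between the estimators in the same way. For symmetric noise, a difference of one or two is asymptotically much rarer than exact agreement.

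KEYWORDS: Wilcoxon statistic; CUSUM statistic; change-point estimator; absolute regularity; random walk in a cone

## 1 Introduction

The location of a change in the mean is often estimated by maximizing a cumulative sum, either of the observations or of their ranks. The first approach is treated by Antoch et al. (1995) and Csörgő and Horváth (1997). The rank version was used by Pettitt (1979). Its rate of consistency was obtained by Gerstenberger (2017) for short-range dependent data and by Betken (2017) for long-range dependent data. In climatology, procedures of both kinds are applied side by side, see Wijngaard et al. (2003), and Menne and Williams (2005) examine whether combining several statistics improves detection.

Let $\hat k$ and $\tilde k$ be the smallest maximizers of $|W_n|$ and $|C_n|$, where
$$
W_n(k)=\sum_{i=1}^k\sum_{j=k+1}^n\big(1_{\{X_i\le X_j\}}-\tfrac12\big),\qquad C_n(k)=\frac kn\sum_{i=1}^nX_i-\sum_{i=1}^kX_i .
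$$
In the Gaussian simulations of Gerstenberger (2017, Table 1), the means and standard deviations of $\hat k/n$ and $\tilde k/n$ never differ by more than $0.01$, and she calls the estimators equivalent in standard cases. This comparison concerns marginal distributions. In this paper we ask how often the two estimators return the same number from the same sample.

Let $r$ be the long-run correlation between the noise $Y_j$ and $F(Y_j)$, where $F$ is its distribution function. We show that $\mathrm P(\hat k=\tilde k)$ is asymptotic to a constant times $\Delta_n^{2\gamma}$ under a small change $\Delta_n$, and to a constant times $n^{-\gamma}$ without a change, where
$$
\gamma=\frac{\arccos r}{\pi-\arccos r}. \tag{1}
$$

To our knowledge, this probability has not been studied before. The closest result is due to Cator (2012): local maxima of two correlated Brownian motions almost surely do not coincide, because planar Brownian motion has no two-sided cone points of angle less than $\pi$. This suggests that the probability tends to zero, but gives no rate.

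Our proofs draw on the theory of random walks in cones. From Denisov and Wachtel (2015), who treat independent increments, we take two ideas: defining the constant through the Brownian harmonic function, and coupling with Brownian motion once the walk is far from the vertex. Survival in a cone under a small drift is studied in arXiv:2612.30979, where the Brownian asymptotics are derived from the heat kernel, as in our Lemma 5.3. In our problem the event is two-sided, the data are dependent, and every increment of $W_n$ depends on the whole sample. We therefore prove the required cone asymptotics directly.

Section 2 states the results and Section 3 evaluates the exponent in examples. The theorems are proved in Section 4. Sections 5 and 6 collect the tools.

## 2 Definitions, assumptions and main results

We observe
$$
X_i=\mu+Y_i+\Delta_n1_{\{i>k^*\}},\qquad 1\le i\le n,\quad k^*=[n\theta],\quad 0<\theta<1,
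$$
where $(Y_j)_{j\in\mathbb Z}$ is stationary with mean zero. Define two-sided partial sums $T_j=(T_j',T_j'')^\top$ by
$$
T_0=0,\qquad T_j-T_{j-1}=\big(Y_j,\;F(Y_j)-\tfrac12\big)^\top,\quad j\in\mathbb Z .
$$

**Assumption 2.1.**

a) $Y_1$ has moments of all orders, and $(Y_j)$ is absolutely regular with mixing coefficients $\beta_k=O(k^{-A})$ for every $A$.

b) Each vector $(Y_1,\dots,Y_m)$ has a Lebesgue density, and the density $f$ of $Y_1$ is bounded.

c) The matrix $\Sigma=\lim m^{-1}\operatorname{Cov}(T_m)$ is nonsingular and has correlation coefficient $r>0$.

Put $S_j=\Sigma^{-1/2}T_j$ and $K=\Sigma^{-1/2}(0,\infty)^2$. The set $K$ is an open wedge of angle $\arccos(-r)=\pi/p$, where $p=1+\gamma\in(1,2)$.

**Definition 2.1.** For $x\in K$ let $\phi_x\in(0,\pi/p)$ be the angle measured from one edge of $K$. Set $u(x)=|x|^p\sin(p\phi_x)$ on $K$ and $u=0$ elsewhere. Let $\Pi(x,z)$ be the probability that a standard planar Brownian bridge from $x$ to $z$ of duration one stays in $K$. Let $\kappa=2^{2-p}/\Gamma(p)$.

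A series for $\Pi$ is given in Theorem 6.3. Fix an integer $d$. For $m>|d|$ and $\delta\in\mathbb R$ define
$$
\mathcal A_m(\delta)=\big\{T_j'\ge-\delta|j|\ \text{ and }\ T_j''-T_d''\ge-\delta|j-d|\ \text{ for all }|j|\le m\big\}.
$$
Thus $\mathcal A_m(0)$ says that on $[-m,m]$ the process $T'$ is minimal at $0$ and $T''$ is minimal at $d$. Put
$$
V_d=\lim_{m\to\infty}\mathrm E\big[u(S_m)u(S_{-m});\mathcal A_m(0)\big], \tag{2}
$$
and let $V_d^-$ be the same quantity for $(-Y_j)$.

The remaining constants are Brownian. Let $B$ be a standard planar Brownian motion, $v=\Sigma^{-1/2}(1,\int f^2)^\top$ and $U_t=B_t-\theta tv$. For $t>0$ put
$$
\lambda_\theta(t)=\kappa^2\theta^p\,u(v)\,t^{-p}\,\mathrm E\big[u(U_t)\,\Pi\big(U_t,(1-\theta)v\big)\big],\qquad \lambda_\theta(-t)=\lambda_{1-\theta}(t).
$$
Let $\Xi$ be the Brownian excursion of duration one from the vertex of $K$ (see Lemma 5.4), and put
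$$
\omega=\int_0^1\mathrm P\big(2\Xi_t-\Xi_s\in K\text{ for all }s\in[0,1]\big)\,dt .
$$

**Theorem 2.1.** *Let Assumption 2.1 hold and fix $d\in\mathbb Z$. The limit (2) exists and is finite, $\lambda_\theta$ is positive and integrable, and $\omega>0$.*

*(a) Suppose that $\Delta_n\to0$ and $\Delta_n\ge n^{-1/2+\epsilon}$ for some $\epsilon>0$. Then for every interval $I\subseteq\mathbb R$,*
$$
\Delta_n^{-2\gamma}\,\mathrm P\big(\hat k-\tilde k=d,\ \Delta_n^2(\tilde k-k^*)\in I\big)\longrightarrow V_d\int_I\lambda_\theta(t)\,dt .
$$

*(b) Suppose that $\Delta_n=0$. Then*
$$
n^{\gamma}\,\mathrm P(\hat k-\tilde k=d)\longrightarrow\kappa\,\omega\,(V_d+V_d^-).
$$

To show that the constants are positive, we require that the dependence does not forbid local patterns.

**Assumption 2.2.** Let $J\ge1$, and let $I_j$, $-J<j\le J$, be any intervals with $\mathrm P(Y_1\in I_j)>0$. Then
$$
\varpi=\mathrm P\big(Y_j\in I_j\text{ for }-J<j\le J\ \big|\ Y_i,\ i\notin(-J,J]\big)
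$$
satisfies $\mathrm E\,\varpi^{-s}<\infty$ for some $s>0$, which may depend on $J$ and the intervals.

**Theorem 2.2.** *Let Assumption 2.1 hold. The following statements hold for $V_d$ and also for $V_d^-$.*

*(a) Under Assumption 2.2, $V_0>0$. If in addition $f>0$ everywhere, then $V_d>0$ for all $|d|\ge3$.*

*(b) If $Y_1$ is symmetric, then $V_d=0$ for $|d|\in\{1,2\}$.*

Under both assumptions, a change multiplies the probability of agreement by a factor of order $(n\Delta_n^2)^\gamma$ only. Moreover, given $\hat k=\tilde k$, the error $\Delta_n^2(\hat k-k^*)$ converges in law to the density proportional to $\lambda_\theta$. So the rate $\Delta_n^{-2}$ of Gerstenberger (2017) remains exact on the event of agreement.

Our moment and mixing conditions are stronger than hers. We also do not treat changes for which $n\Delta_n^2$ diverges more slowly than every power of $n$.

## 3 Examples and numerical values

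**Example 3.1.** Let the $Y_j$ be independent and not uniform, with bounded density and all moments. Both assumptions hold, and
$$
r=\frac{\sqrt3}{2}\,\frac{\mathrm E|Y_1-Y_2|}{\sqrt{\operatorname{Var}Y_1}} .
$$
The exponent is thus determined by the ratio of Gini's mean difference to the standard deviation.

**Example 3.2.** Let $(Y_j)$ be a causal, invertible Gaussian ARMA process with autocorrelations $\rho_k$. Its mixing coefficients decay geometrically (Mokkadem, 1988), and
$$
r^2=\frac{\sum_{k\in\mathbb Z}\rho_k}{2\sum_{k\in\mathbb Z}\arcsin(\rho_k/2)} .
$$
Here $0<r<1$, since positivity of the spectral density gives $\sum_k\rho_k^j>0$ for all $j\ge1$. Given the other variables, a finite block is Gaussian with a fixed nonsingular covariance matrix and a Gaussian mean vector $\mathbf m$. Hence $\varpi\ge C^{-1}\exp(-C|\mathbf m|^2)$, and Assumption 2.2 holds.

| Noise | $r$ | $\gamma$ |
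|---|---|---|
| Gaussian AR(1), $\rho=0.4$ | 0.989 | 0.050 |
| normal | 0.977 | 0.073 |
| logistic | 0.955 | 0.106 |
| Laplace | 0.919 | 0.149 |
| centred exponential | $\sqrt3/2$ | $1/5$ |
| $0.98\,N(0,1)+0.02\,N(0,50^2)$ | 0.324 | 0.653 |

*Table 1: Values of (1). The noise is independent except in the first row.*

The first row is the Gaussian simulation model of Gerstenberger (2017), and the last is a randomized version of her outlier design. Asymptotically, for independent normal data without a change, the sample must grow by a factor of about $13{,}000$ to halve the probability of agreement. For the AR(1) model the factor is about $10^6$.

## 4 Properties of the two statistics and proofs of the theorems

We take $\mu=0$. The letter $C$ denotes a generic constant, while $c$ is the fixed constant of Lemma 5.2. A probability is *negligible* if it is $O(m^{-A})$ for every $A$. We write $U=O^*(a)$ if $\mathrm P(|U|>m^\epsilon a)$ is negligible for every $\epsilon>0$. Polynomially many uniform bounds of this kind hold simultaneously.

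We write $x\le_Ky$ if $y-x\in\overline K$. Fix a vector $\mathbf e$ such that the closed unit disc around it lies in $K$. Then $|x|\le a$ implies $-a\mathbf e\le_Kx\le_Ka\mathbf e$.

Let $N=\Delta_n^{-2}$ in case (a) of Theorem 2.1 and $N=n$ in case (b). For a sufficiently small fixed $\eta>0$, put in Subsections 4.1–4.4
$$
m=[N^{1-\eta}],\qquad \delta=m^{-1/2-\eta/4},\qquad h=m\delta .
$$
Note that $N^{-1/2}\le\delta m^{-\eta/4}$.

### 4.1 Linearization

Let $Z(k)=\Sigma^{-1/2}(C_n(k),W_n(k)/n)^\top$ for $0\le k\le n$, and $\xi_i=S_i-S_{i-1}$. Almost surely there are no ties. If $R_i$ is the rank of $X_i$, then
$$
\zeta_i:=Z(i-1)-Z(i)=\Sigma^{-1/2}\Big(X_i-\bar X,\ \frac{R_i}n-\frac{n+1}{2n}\Big)^\top .
$$

**Lemma 4.1.** *(i) In both cases, $\max_i|\zeta_i-\xi_i|=O^*(N^{-1/2})$.*

*(ii) In case (a), let $\Lambda(l)=\theta(l-k^*)_++(1-\theta)(k^*-l)_+$. There are $c'>0$ and $v_n\to v$ such that, outside a negligible event, for all $k,l$,*
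$$
Z(k)-Z(l)=S_l-S_k+\Delta_n\big(\Lambda(l)-\Lambda(k)\big)v_n+\Delta_n(\tilde S_l-\tilde S_k)+O\big(|l-k|N^{-1/2-c'}\big).
$$
*Here $\tilde S$ is a partial sum process of centred, uniformly bounded functions of the $Y_i$, with one function for $i\le k^*$ and another for $i>k^*$.*

*(iii) In case (b), $\max_k|Z(k)+S_k-\frac knS_n|=O^*(n^{1/4})$.*

*Proof.* Apply Lemma 5.1 before and after $k^*$. For every $\epsilon'>0$, outside a negligible event and up to a uniform error $O(n^{-1/2+\epsilon'})$, we have
$$
\bar X=(1-\theta)\Delta_n,\qquad R_i/n=\theta F(X_i)+(1-\theta)F(X_i-\Delta_n).
$$
As $f$ is bounded, (i) follows. In case (a) we get, up to the same error,
$$
\Sigma^{1/2}(\zeta_i-\xi_i)=\begin{cases}-(1-\theta)\big(\Delta_n,\ F(Y_i)-F(Y_i-\Delta_n)\big)^\top,&i\le k^*,\\ \theta\big(\Delta_n,\ F(Y_i+\Delta_n)-F(Y_i)\big)^\top,&i>k^*.\end{cases}
$$
Both increments of $F$ are at most $\|f\|_\infty\Delta_n$. They have the same mean, namely $\int_0^{\Delta_n}\!\int f(y)f(y+s)\,dy\,ds\sim\Delta_n\int f^2$. Since $N\le n^{1-2\epsilon}$, the error is $O(N^{-1/2-c'})$ for small $\epsilon'$. Summation gives (ii).

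For (iii), let $F_n$ be the empirical distribution function and divide the line into $q=[\sqrt n]$ intervals of probability $1/q$. By Lemma 5.1(ii), $F_n-F$ is $O^*(n^{-1/2})$ and oscillates by $O^*(n^{-3/4})$ on each interval. Each interval contains $k/q+O^*(n^{1/4})$ of the first $k$ observations. Hence $\sum_{i\le k}(F_n-F)(Y_i)$ is linear in $k$ up to $O^*(n^{1/4})$, and so is $Z(k)+S_k$. The slope is identified by $Z(n)=0$. ∎

### 4.2 Reduction to a wedge

Let $\mathcal E_k$ be the event that $\tilde k=k$, $\hat k=k+d$, and both $C_n(k)$ and $W_n(k+d)$ are positive. When $k$ is fixed, we shift the time origin of $T$, $S$ and $\mathcal A_m$ to $k$, which preserves their laws. We put $H(j)=Z(k)-Z(k+j)$.

By Lemma 4.1(i), outside a negligible event each increment of $\Sigma^{1/2}H$ differs from that of $T$ by less than $\delta$ in both coordinates. Therefore:

- $\mathcal A_m(-\delta)$ implies that $k$ and $k+d$ are the strict maximizers of $C_n$ and $W_n$ on $[k-m,k+m]$;
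- if they are maximizers on this interval, then $\mathcal A_m(\delta)$ holds.

The same lemma gives $H(j)=S_j+o(h)$ for $|j|\le m$, outside a negligible event.

For $|j|\ge m$, use $|W_n(k+d)-W_n(k)|\le|d|n/2$. The inequalities $C_n(k)\ge C_n(k+j)$ and $W_n(k+d)\ge W_n(k+j)$ imply $H(j)+C\mathbf e\in K$. They hold strictly if $H(j)-C\mathbf e\in K$.

Beyond $\pm m$ we use the Brownian motions $B^\pm$ of Lemma 5.2, which are independent of $\mathcal A_m(\pm\delta)$ and $S_{\pm m}$. By Lemma 5.5, the exceptional event $G$ of that coupling satisfies
$$
\mathrm P(G\cap\mathcal A_m(\delta))\le m^{-c}m^{-p+o(1)}=o(N^{-p-c/4}) \tag{3}
$$
for small $\eta$. The approximations of $H$ below hold outside $G$ and a negligible event.

### 4.3 Proof of Theorem 2.1(a)

The existence of (2) is shown in Proposition 5.1.

*Localization.* Take $\eta$ so small that $N^{1+2\eta}=o(n)$. Use Lemma 4.1(ii), apply Lemma 5.1(i) at every length $j\ge N^{1+\eta}$, and sum the exceptional probabilities over $j$. Outside a negligible event,
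$$
Z(k^*)-Z(l)=\begin{cases}\Delta_n\Lambda(l)(v+o(1)),&|l-k^*|\ge N^{1+\eta},\\ O(N^{1/2+\eta}),&|l-k^*|\le N^{1+\eta},\end{cases}
$$
uniformly in $l$. Taking $l=0$ gives $Z(k^*)=n\Delta_n\theta(1-\theta)(v+o(1))$. Since $\Lambda\le n\theta(1-\theta)+1$, the minima of $C_n$ and $W_n/n$ are $o(n\Delta_n)$.

So the absolute values in the definition of the estimators may be dropped, and only the events $\mathcal E_k$ with $|k-k^*|\le N^{1+\eta}$ matter. For such $k$, the inequalities with $|j|\ge N^{1+2\eta}$ hold automatically.

*The probability of $\mathcal E_k$.* Let $k\ge k^*$ and put
$$
t=(k-k^*-m)_+/N,\qquad w_t(s)=-\theta\min(s,t)+(1-\theta)(s-t)_+ .
$$
Lemmas 4.1(ii) and 5.2 give, uniformly in $0\le s\le N^{2\eta}$,
$$
\begin{aligned}
H(m+[Ns])&=S_m+B^+_{Ns}+\sqrt N\,\theta s\,v_n+o(h),\\
H(-m-[Ns])&=S_{-m}+B^-_{Ns}+\sqrt N\,w_t(s)\,v_n+o(h).
\end{aligned}
$$
Indeed, the errors accumulated beyond $\pm m$ are $m^{1/2-c}$, $O^*(N^\eta)$ and $O(N^{1/2+2\eta-c'})$, all of which are $o(h)$ for small $\eta$.

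Let $\Psi_t(y)$ be the probability that $y+B_s+w_t(s)v_n\in K$ for all $s\ge0$. For $\sigma=\pm1$ put
$$
x=(S_m+\sigma h\mathbf e)/\sqrt N,\qquad y=(S_{-m}+\sigma h\mathbf e)/\sqrt N. \tag{4}
$$
Since $t\le N^\eta$, the two drifted Brownian paths, started in $K$, are outside $K$ at some time after $N^{2\eta}$ only with negligible probability. By Subsection 4.2, (3) and Lemma 5.3(ii), $\mathrm P(\mathcal E_k)$ therefore lies between the two numbers
$$
\mathrm E\big[\Pi(x,\theta v_n)\Psi_t(y);\mathcal A_m(\sigma\delta)\big]+\sigma N^{-p-c/4},\qquad\sigma=\pm1. \tag{5}
$$

Outside a negligible event, $|x|+|y|\le N^{-\eta/4}$. By Lemma 5.3(i), $\Pi(x,\theta v_n)/u(x)\to\kappa\theta^pu(v)$ as $x\to0$ in $K$. For $t>0$, the Markov property gives
$$
\Psi_t(y)=\mathrm E\big[\Pi(y,U/t)\,\Pi(U,(1-\theta)v_n)\big],\qquad U=y+B_t-\theta tv_n .
$$
If $t\to\tau>0$ and $y\to0$ in $K$, then Lemma 5.3(i) and dominated convergence yield
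$$
\Psi_t(y)/u(y)\to\kappa\tau^{-p}\,\mathrm E\big[u(U_\tau)\Pi(U_\tau,(1-\theta)v)\big].
$$

We also have $\Psi_t(y)\le Cu(y)e^{-t/C}$ for $|y|\le1$ and all $t\ge0$. For $t\le1$ this follows from $\Psi_t(y)\le\Pi(y,(1-\theta)v_n)$. For $t\ge1$, Lemma 5.3(i) and the Cauchy–Schwarz inequality give $\Psi_t(y)\le Cu(y)\mathrm P(U\in K)^{1/2}$. The last probability is exponentially small because $-v\notin\overline K$.

Insert these facts in (5), and use the homogeneity of $u$ and Proposition 5.1. We obtain
$$
N^p\,\mathrm P(\mathcal E_{k^*+[N\tau]})\to V_d\lambda_\theta(\tau),\qquad \tau>0,
$$
with the bound $Ce^{-\tau/C}+CN^{-c/4}$ for $0\le\tau\le N^\eta$. The bound on $\Psi_t$ also shows that $\lambda_\theta$ is integrable. It is positive because $u$ and $\Pi$ are positive inside the wedge.

For $k<k^*$, interchange left and right, and $\theta$ and $1-\theta$. Finally, $N^{p-1}=\Delta_n^{-2\gamma}$, and integration over $\tau$ proves (a), provided that $\eta<c/4$. ∎

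### 4.4 Proof of Theorem 2.1(b)

*The ends of the sample.* Within distance $2m$ of $0$ or $n$ we have $C_n=O^*(\sqrt m)$. Let $l=[n^{1-\eta/2}]$ and consider
$$
C_n(i)-2C_n(i+l)+C_n(i+2l),\qquad i=0,3l,6l,\dots
$$
Each is a difference of two adjacent block sums of the $Y_j$. By Lemma 5.2, each exceeds $\sqrt l$ with probability bounded away from zero. By Theorem 6.1 they may be treated as independent. Hence, outside a negligible event, $\max|C_n|\ge\sqrt l/4$ and $2m\le\tilde k\le n-2m$.

*Both extrema positive.* Fix $k$ in this range and extend $Z$ periodically. We read the sample cyclically from $k$, as in the transformation of Vervaat (1979). Put $n'=n-2m$ and $s_0=n-k-m$. Define a Brownian motion on $[0,n']$ by
$$
B_s=B_s^+\quad(s\le s_0),\qquad B_s=B^+_{s_0}+B^-_{n'-s}-B^-_{k-m}\quad(s\ge s_0).
$$
By Lemma 4.1(iii), $H(j)=S_j-\frac jnD+O^*(n^{1/4})$ for $-k\le j\le n-k$, where
$$
D=S_{n-k}-S_{-k}=S_m-S_{-m}+B_{n'}+o(h).
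$$
Moreover, $|(m+s)/n-s/n'|\le m/n$ and $mD/n=o(h)$. By periodicity, uniformly in $0\le s\le n'$,
$$
H(m+[s])=S_m+B_s-\frac s{n'}\big(S_m-S_{-m}+B_{n'}\big)+o(h).
$$
The main term is a Brownian bridge from $S_m$ to $S_{-m}$.

On $\mathcal E_k$ the two maxima must also dominate the absolute values of the minima. Since $Z(k)=H(n-k)$, this means, up to an error $O(1)$, that $2H(n-k)-H(j)\in K$ for all $j$. For a continuous path $g$ on $[0,1]$ put
$$
q_t(g)=\sup\{a:\ 2g_t-g_s-a\mathbf e\in K\text{ for all }s\},
$$
which is continuous in $(t,g)$.

Define $x,y$ as in (4) with $n'$ in place of $N$, and let $\tilde B$ be a unit-time bridge from $x$ to $y$. The values $H(j)/\sqrt n$ with $|j|\le m$ are $O^*(n^{-\eta/2})$. So, by Subsection 4.2 and (3), $\mathrm P(\mathcal E_k)$ lies between the two numbers
$$
\mathrm E\Big[\Pi(x,y)\,\mathrm P_{x,y}\big(q_{s_0/n'}(\tilde B)\ge-\sigma n^{-\eta/4}\ \big|\ \tilde B\text{ stays in }K\big);\ \mathcal A_m(\sigma\delta)\Big]+\sigma n^{-p-c/4}.
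$$
Lemmas 5.3(i) and 5.4 and Proposition 5.1 show that $n^p\mathrm P(\mathcal E_k)$ is bounded, and that for almost every $t$,
$$
n^p\,\mathrm P(\mathcal E_{[n(1-t)]})\to\kappa V_d\,\mathrm P(q_t(\Xi)>0).
$$
Thus $n^\gamma\sum_k\mathrm P(\mathcal E_k)\to\kappa\omega V_d$. By Lemma 5.4, $\omega>0$.

*The other signs.* Replacing $Y_j$ by $-Y_j$ shows that two negative extrema contribute $\kappa\omega V_d^-$. Opposite signs imply, outside a negligible event, the event $\mathcal A_m(\delta)$ for one of the processes $\pm(T',-T'')$. These have correlation $-r$ and wedge exponent $p'=\pi/\arccos r>p$. By Lemma 5.5 their total contribution is at most $nm^{-p'+o(1)}$, which is $o(n^{-\gamma})$ for small $\eta$. ∎

### 4.5 Proof of Theorem 2.2

The assumptions are invariant under a change of sign, so it suffices to consider $V_d$.

(b) By symmetry, $Y_1\ge0$ implies $F(Y_1)\ge\frac12$, and $Y_1+Y_2\ge0$ implies $F(Y_1)+F(Y_2)\ge1$. Hence $T_d'\ge0$ implies $T_d''\ge0$ for $d=1,2$, and likewise for $d=-1,-2$. On $\mathcal A_m(0)$ we have $T_d'\ge0$ and $T_d''\le0$, so $T_d''=0$. This has probability zero, as noted before Lemma 5.5.

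(a) Let $\mathcal D_m=\{S_{\pm m}\ge_K\sqrt m\,\mathbf e\}$, where both signs are required. Let $\mathcal G\subseteq\mathcal D_m$ be an event determined by $(Y_j)_{-m<j\le m}$. For large $m$ and $2m\le M\le m^{1+c/4}$,
$$
\mathrm P\big(\mathcal G\cap\{S_j\in K,\ m\le|j|\le M\}\cap\mathcal D_M\big)\ge c_1(m/M)^p\,\mathrm P(\mathcal G)-\varepsilon_m, \tag{6}
$$
with $c_1>0$ and $\varepsilon_m$ negligible. To see this, use Lemma 5.2 and require that both paths $\frac12\sqrt m\,\mathbf e+B^\pm$ stay in $K$ up to time $M-m$ and end $\ge_K3\sqrt{M-m}\,\mathbf e$. By Lemma 5.3(iii) this has probability at least $(m/M)^p/C$, which is much larger than $\mathrm P(G)$.

*Step 1: a polynomial bound away from the origin.* By Lemma 5.2, the event
$$
\mathcal G_0=\{\sqrt J\,\mathbf e\le_KS_{\pm J}\le_K2\sqrt J\,\mathbf e\}
$$
has probability at least some $c_2>0$ for all large $J$. Apply (6) repeatedly with $M=2m$, and call the resulting events $\mathcal G_i$. Put $c_3=2^{-p-1}c_1$. For large $J$ we have $\varepsilon_{2^iJ}\le c_2c_3^{i+1}$ for all $i$. Induction then gives $\mathrm P(\mathcal G_i)\ge c_2c_3^i$.

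For $m=2^iJ$, let $\mathcal G_i'$ be the event that both paths $2\sqrt J\,\mathbf e+S_{\pm j}-S_{\pm J}$, $J\le j\le m$, stay in $K$ and end $\ge_K\sqrt m\,\mathbf e$. It contains $\mathcal G_i$ and depends only on the $Y_j$ with $j\notin(-J,J]$.

*Step 2: a pattern at the origin.* Choose $y_-<0<y_+$ with $0<F(y_-)\le\frac14$ and $\frac12<F(y_+)<1$. For $d=0$ let $\mathcal H$ be the event
$$
Y_j\le y_-\quad(-J<j\le0),\qquad Y_j\ge y_+\quad(d<j\le J).
$$
For $d\ge3$ require in addition
$$
Y_1\ge d(1-y_-),\qquad y_--1\le Y_j\le y_-\quad(2\le j\le d).
$$
Then $T_j'\ge0$ for all $|j|\le J$, while $T_d''\le\frac12-\frac{d-1}4\le0$, so that $T''$ is minimal at $d$. For $d\le-3$ reverse time and signs.

Both coordinates of $T_{\pm J}$ grow at least linearly in $J$ on $\mathcal H$. So for a large $J$, now fixed, $\mathcal H$ implies $\mathcal A_J(0)$ and $S_{\pm J}\ge_K2\sqrt J\,\mathbf e$. Since $T_d''\le0$ on $\mathcal A_J(0)$, it follows that $\mathcal H\cap\mathcal G_i'\subseteq\mathcal A_m(0)\cap\mathcal D_m$. Assumption 2.2 and Hölder's inequality give
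$$
\mathrm P(\mathcal H\cap\mathcal G_i')=\mathrm E[\varpi;\mathcal G_i']\ge\mathrm P(\mathcal G_i')^{1+1/s}(\mathrm E\varpi^{-s})^{-1/s}.
$$
Hence $\mathrm P(\mathcal A_m(0)\cap\mathcal D_m)\ge m^{-A}$ for some $A$ and all large $m$ of the form $2^iJ$.

*Step 3: the right exponent.* Starting from such an $m$, apply (6) a fixed number $L$ of times, each time with the largest admissible $M$. We reach $M\sim m^{(1+c/4)^L}$ with
$$
\mathrm P(\mathcal A_M(0)\cap\mathcal D_M)\ge C^{-1}m^{-A}(m/M)^p .
$$
On $\mathcal D_M$ we have $u(S_M)u(S_{-M})\ge u(\mathbf e)^2M^p$. So the expectation in (2) at index $M$ is at least $C^{-1}m^{-A}$. For large $L$ this is of larger order than $M^{-c/2}$. By (8) below, $V_d>0$. ∎

## 5 Auxiliary results

Assumption 2.1 holds throughout this section, except that the sign of $r$ is not used. The parameter $m$ tends to infinity.

**Lemma 5.1.** *(i) We have $\max_{k\le m}|S_k|=O^*(\sqrt m)$. The same holds for partial sums of $g(Y_j)-\mathrm Eg(Y_1)$, uniformly in functions $|g|\le1$.*

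*(ii) Write $F(I)=\mathrm P(Y_1\in I)$. Simultaneously for all $k\le m$ and all intervals $I$,*
$$
\#\{j\le k:Y_j\in I\}-kF(I)=O^*\big(\sqrt{mF(I)}+1\big).
$$

*(iii) Let $c_0=1/200$. For large $m$ there is a coupling with a standard planar Brownian motion such that*
$$
\mathrm P\Big(\sup_{0\le t\le m}|S_{[t]}-B_t|>m^{1/2-c_0}\Big)\le m^{-c_0}.
$$
*The same holds for $S_{-[t]}$.*

*Proof.* Split the indices into $\lceil m^{\epsilon}\rceil$ residue classes. By Theorem 6.1, the variables in each class may be taken independent at negligible cost. Rosenthal's inequality and a union bound give (i). Bernstein's inequality gives (ii) for intervals whose endpoints are quantiles of order $i/m$. Every interval lies between two of these whose probabilities differ by at most $2/m$.

For (iii), alternate blocks of length $l=[m^{1/2}]$ with gaps of length $[m^{1/8}]$. By Theorem 6.1 and Rosenthal's inequality, the gaps contribute $O^*(m^{3/8})$ to all partial sums. The block sums may be taken independent. Their covariance matrix is $l\,\mathrm{Id}+O(1)$ by Davydov's covariance inequality, and their third absolute moment is at most $m^{3/4+o(1)}$ by (i).

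Collect the blocks in $O(m^{0.02})$ groups, each spanning about $m^{0.98}$ time points. Apply Theorem 6.2 to each group with $a=m^{0.45}$. The total error is $O(m^{0.47})$, except with probability at most $m^{-0.1+o(1)}$. The covariance matrix of each Gaussian vector is the length of its group times $\mathrm{Id}+O(m^{-3/8})$. Normalize these vectors and interpolate by Brownian bridges. Within a group, both processes oscillate by $O^*(m^{0.49})$. ∎

**Lemma 5.2.** *Let $c=c_0/4$. For large $m$ there are independent Brownian motions $B^+,B^-$ and an event $G$, jointly independent of $(Y_j)_{-m<j\le m}$, such that $\mathrm P(G)\le m^{-c}$ and, outside $G$ and a negligible event,*
$$
|S_{\pm(m+[t])}-S_{\pm m}-B_t^\pm|\le m^{1/2-c},\qquad0\le t\le m^{1+c}.
$$
*In particular, $(S_J,S_{-J})/\sqrt J$ converges in law to a standard normal vector in $\mathbb R^4$.*

*Proof.* Omit $[m^{1/4}]$ variables on each side of the central block. This and the resulting time shift change the sums by $O^*(m^{1/8})$. By Theorem 6.1, replace the two outer blocks, of length $\lceil m^{1+c}\rceil$, by copies independent of each other and of the central block. Apply Lemma 5.1(iii) to the copies, and let $G$ be the event that one of these two couplings fails. For the last claim take $m=\lceil J^{1/(1+c)}\rceil$. ∎

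**Lemma 5.3.** *(i) For $x,z\in K$ we have $\Pi(x,z)\le Cu(x)u(z)e^{C|x||z|}$, and $\Pi(x,z)/(u(x)u(z))\to\kappa$ as $|x||z|\to0$.*

*(ii) For $z\in K$, $\mathrm P(x+B_s+sz\in K\text{ for all }s\ge0)=\Pi(x,z)$.*

*(iii) The probability that $x+B$ stays in $K$ up to time $t$ is at most $C(|x|/\sqrt t)^p$. For $0<a\le1$, the probability that $a\mathbf e+B$ stays in $K$ up to time one and ends $\ge_K3\mathbf e$ is at least $a^p/C$.*

*(iv) The function $u$ is increasing for $\le_K$, and $|u(x)-u(y)|\le p|x-y|\max(|x|,|y|)^{p-1}$.*

*Proof.* For (i), insert in Theorem 6.3 the bounds $|\sin jp\phi|\le j\sin p\phi$ and
$$
1\le\Gamma(\nu+1)(s/2)^{-\nu}I_\nu(s)\le e^s .
$$
For (ii), put $s=t/(1-t)$ and multiply the path by $1-t$. This gives a Brownian bridge from $x$ to $z$, and $K$ is invariant under dilation. Part (iii) follows by scaling and integrating the transition density, using (i) and the continuity and positivity of $\Pi$ on $K\times K$. In (iv), monotonicity is inherited from $\Pi(\cdot,z)$ as $z\to0$, and $|\nabla u(x)|=p|x|^{p-1}$ on $K$. ∎

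Excursions in cones are known, see Shimura (1985) and Duraj and Wachtel (2020). We prove the version that we need.

**Lemma 5.4.** *As $x,y\to0$ in $K$, the unit-time bridge $\tilde B$ from $x$ to $y$, conditioned to stay in $K$, converges weakly in $C([0,1],\mathbb R^2)$ to a process $\Xi$. We have $\mathrm P(q_t(\Xi)=0)=0$ for almost all $t$, and $\mathrm P(q_t(\Xi)>0)>0$ for all $t\in(0,1)$.*

*Proof.* Fix $\epsilon<1/2$. By Theorem 6.3, Lemma 5.3(i) and dominated convergence, the conditional density of $(\tilde B_\epsilon,\tilde B_{1-\epsilon})$ converges in $L^1$. Given these two values, the middle piece is a conditioned bridge whose law does not involve $x,y$. So the middle piece converges in total variation.

On $[0,\frac12]$, the density of the conditioned bridge with respect to the Doob $u$-transform of killed Brownian motion is
$$
\frac{u(x)\,\varphi_{1/2}(z-y)\,\Pi(y,2z)}{u(z)\,\varphi_1(y-x)\,\Pi(x,y)},\qquad z=\tilde B_{1/2},
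$$
where $\varphi_t$ is the $N(0,t\,\mathrm{Id})$ density. By Lemma 5.3(i) this is uniformly bounded for small $x,y$. The modulus of the $u$-transform is a Bessel process of dimension $2p+2$. Hence $\sup_{s\le\epsilon}|\tilde B_s|$ is small in probability when $\epsilon$, $x$ and $y$ are small. The same holds at the other end, and weak convergence follows.

If $q_t(\Xi)=0$, then a coordinate of $\Sigma^{1/2}\Xi_t$ equals half of its maximum. On compact subintervals of $(0,1)$ the law of $\Xi$ is absolutely continuous with respect to Brownian motion, so these coordinates have occupation densities. The set of such $t$ is therefore almost surely Lebesgue-null, and Fubini's theorem applies.

Finally, choose $\epsilon<\min(t,1-t)$ so that both end pieces stay in the unit disc with probability at least $1/2$ for small $x,y$. Consider the event that the middle piece stays within distance one of the polygonal path which joins its endpoints through $10\mathbf e$ at time $t$. Given the end pieces, its probability is a positive function of the two endpoints that does not involve $x,y$. Together these events imply $q_t(\tilde B)\ge7$. Since the endpoints converge in total variation, the probability of this stays bounded away from zero. Hence $\mathrm P(q_t(\Xi)\ge7)>0$. ∎

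We record two facts about the events $\mathcal A_M(\delta)$. First, $T_j'$ for $j\ne0$ and $T_j''-T_d''$ for $j\ne d$ have no atoms. Indeed, by Assumption 2.1 b), the law of finitely many $Y_j$ is absolutely continuous with respect to the product of its marginals. Second, since $|T_d''|\le|d|/2$, for $a=C(1+M|\delta|)$ and $|j|\le M$,
$$
S_j-a\mathbf e\in K\ \Longrightarrow\ \text{the inequalities of }\mathcal A_M(\delta)\text{ hold at }j\ \Longrightarrow\ S_j+a\mathbf e\in K. \tag{7}
$$

**Lemma 5.5.** *We have $\mathrm P(\mathcal A_m(m^{-1/2}))\le m^{-p+o(1)}$.*

*Proof.* Fix $0<\nu<c/p$ and an integer $L$. For $1\le i\le L$ put
$$
m_i=[m^{(1+\nu)^{-i}}],\qquad P_i=\mathrm P(\mathcal A_{m_i}(m^{-1/2})).
$$
Comparing exponents shows that $m_im^{-1/2}\le C\sqrt{m_{i+1}}$.

Apply Lemma 5.2 at $m_{i+1}$, and fix $\epsilon>0$. By (7) and Lemma 5.1(i), on $\mathcal A_{m_i}(m^{-1/2})$ both paths $m_{i+1}^{1/2+\epsilon}\mathbf e+B^\pm$ stay in $K$ up to time $m_i-m_{i+1}$, unless $G$ or a negligible event occurs. Independence and Lemma 5.3(iii) give
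$$
P_i\le\Big[Cm_{i+1}^{2p\epsilon}(m_{i+1}/m_i)^p+m_{i+1}^{-c}\Big]P_{i+1}+\text{a negligible term}.
$$
The first term in brackets dominates because $\nu p<c$. Since $\epsilon$ is arbitrary, $P_1\le(m_L/m_1)^pm^{o(1)}$. The probability in the lemma is at most $P_1$. Now take $\nu$ small and then $L$ large. ∎

**Proposition 5.1.** *Let $a_m(\delta)=\mathrm E[u(S_m)u(S_{-m});\mathcal A_m(\delta)]$. The limit (2) exists, and*
$$
|a_m(0)-V_d|\le Cm^{-c/2}. \tag{8}
$$
*If $0<b\le c$, $|\delta_m|\le m^{-1/2-b}$ and $|h_m|\le m^{1/2-b}$, then*
$$
\mathrm E\big[u(S_m+h_m\mathbf e)\,u(S_{-m}+h_m\mathbf e);\mathcal A_m(\delta_m)\big]\to V_d .
$$

*Proof.* All variables below have polynomially bounded second moments, so negligible events can be ignored. Let $|\delta|\le m^{-1/2-b}$ and $|h|\le Cm^{1/2-b}$. By Lemmas 5.1(i) and 5.3(iv), shifting both arguments by $h\mathbf e$ changes $u(S_m)u(S_{-m})$ by $O^*(m^{p-b})$. Lemma 5.5 then gives
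$$
\big|\mathrm E[u(S_m+h\mathbf e)u(S_{-m}+h\mathbf e);\mathcal A_m(\delta)]-a_m(\delta)\big|\le m^{-b+o(1)}. \tag{9}
$$

Let $m\le M\le2m$ and put
$$
\Phi^\pm(x)=u(x+B^\pm_{M-m})\,1\{x+B_t^\pm\in K\text{ for }0\le t\le M-m\}.
$$
By Theorem 6.3, $\mathrm E\Phi^\pm(x)=u(x)$. Take $h=Cm^{1/2-b}$ with $C$ large. By (7), Lemma 5.2 and the monotonicity of $u$, outside $G$ the variable $u(S_M)u(S_{-M})1_{\mathcal A_M(\delta)}$ lies between the two variables
$$
\Phi^+(S_m+\sigma h\mathbf e)\,\Phi^-(S_{-m}+\sigma h\mathbf e)\,1_{\mathcal A_m(\delta)},\qquad\sigma=\pm1 .
$$
All three are $O^*(m^p)$ and vanish outside $\mathcal A_m(\delta)$. Hence $G$ contributes at most $m^{-c+o(1)}$ to their expectations. Independence and (9) now yield, for large $m$,
$$
|a_M(\delta)-a_m(\delta)|\le m^{-b/2}.
$$

Summing over dyadic scales with $\delta=0$ and $b=c$ proves (8). The same summation gives $|a_m(\delta_m)-a_l(\delta_m)|\le Cl^{-b/2}$ for all large $l\le m$. For fixed $l$, the absence of atoms and dominated convergence give $a_l(\delta_m)\to a_l(0)$. Let $m\to\infty$, then $l\to\infty$, and use (9) once more. ∎

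## 6 Auxiliary results from the literature

**Theorem 6.1** (Berbee, 1979). *Consider $q$ blocks of a stationary absolutely regular sequence, with successive blocks at distance at least $L$. Their joint law is within $(q-1)\beta_L$ in total variation of the product of their laws. Consequently, on an extended probability space they coincide with independent copies, except with probability at most $(q-1)\beta_L$. One chosen block can be left unchanged.*

The last statement follows by coupling conditionally on the chosen block.

**Theorem 6.2** (Yurinskii's coupling; Pollard, 2002, Chapter 10, Theorem 10). *Let $\chi_i$ be finitely many independent centred vectors in $\mathbb R^2$ with finite third moments. For $a>0$ put $D=2a^{-3}\sum\mathrm E|\chi_i|^3$. There is a centred Gaussian vector $\chi$ with the covariance matrix of $\sum\chi_i$ such that*
$$
\mathrm P\Big(\big|\textstyle\sum\chi_i-\chi\big|>3a\Big)\le C_0D(1+|\log D|),
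$$
*where $C_0$ is an absolute constant.*

**Theorem 6.3** (see Bañuelos and Smits, 1997, and Denisov and Wachtel, 2015, Section 1). *Brownian motion killed on leaving $K$ has transition density $\varphi_t(z-x)\Pi(x,z/t)$, where for $x,z\in K$*
$$
\Pi(x,z)=4p\,e^{-\langle x,z\rangle}\sum_{j\ge1}I_{jp}(|x||z|)\sin(jp\phi_x)\sin(jp\phi_z),
$$
*and $I_\nu$ is the modified Bessel function. The process $u(x+B_t)$, stopped on leaving $K$, is a martingale.*

## References

Antoch, J., Hušková, M. and Veraverbeke, N. (1995). Change-point problem and bootstrap. *J. Nonparametr. Stat.* 5, 123–144.

Bañuelos, R. and Smits, R. G. (1997). Brownian motion in cones. *Probab. Theory Related Fields* 108, 299–319.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

Betken, A. (2017). Change point estimation based on Wilcoxon tests in the presence of long-range dependence. *Electron. J. Stat.* 11; arXiv:1612.08261.

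Cator, E. A. (2012). Local maxima of two dependent Brownian motions never coincide. arXiv:1207.2653.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis.* Wiley.

Denisov, D. and Wachtel, V. (2015). Random walks in cones. *Ann. Probab.* 43, 992–1044.

Duraj, J. and Wachtel, V. (2020). Invariance principles for random walks in cones. *Stochastic Process. Appl.* 130, 3920–3942.

Gerstenberger, C. (2017). Robust estimation of change-point location. arXiv:1701.02271.

Menne, M. J. and Williams, C. N. (2005). Detection of undocumented changepoints using multiple test statistics and composite reference series. *J. Climate* 18, 4271–4286.

Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.* 29, 309–315.

Pettitt, A. N. (1979). A non-parametric approach to the change-point problem. *Appl. Statist.* 28, 126–135.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability.* Cambridge University Press.

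Shimura, M. (1985). Excursions in a cone for two-dimensional Brownian motion. *J. Math. Kyoto Univ.* 25, 433–443.

*Survival probabilities for random walks in cones: the vanishing-drift regime* (2026). Preprint, arXiv:2612.30979.

Vervaat, W. (1979). A relation between Brownian bridge and Brownian excursion. *Ann. Probab.* 7, 143–149.

Wijngaard, J. B., Klein Tank, A. M. G. and Können, G. P. (2003). Homogeneity of 20th century European daily temperature and precipitation series. *Int. J. Climatol.* 23, 679–692.
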